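# Optimal Error Bounds for Hierarchical Distance Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned model of the Minimum Action Distance (MAD) is often accurate only at short range. Steccanella et al. (2026) estimate long distances by chaining local predictions through landmarks, but their error bound allows threefold overestimation even for an exact model. We determine the best possible bound under their assumptions. A padded version of their estimator never underestimates, and no estimator with this property improves its worst case by even one action at any distance. We then show that a dataset finer than its landmarks permits smaller error, and we find the optimal distortion exactly, for both subquadratic and unlimited numbers of model evaluations.

## 1 Introduction

An agent that plans towards a distant goal needs distance estimates far beyond the range in which its learned model can be trusted. Hierarchical distance decomposition (Steccanella et al., 2026) supplies them by selecting landmarks at spacing $\delta$, joining those at predicted distance at most $r=\kappa\delta$, and taking shortest paths. Suppose that the model has local error $\varepsilon$, that landmarks cover a shortest path, and that $\kappa\ge3+3\varepsilon/\delta$. Their main theorem relates the estimate $\hat d_H$ to the true distance $d^*$ by

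$$d^*-(m+2)\varepsilon\;\le\;\hat d_H\;\le\;d^*+\lceil d^*/\delta\rceil(2\delta+3\varepsilon)+2\delta, \tag{1}$$

where $m$ counts the edges of the returned route.

The upper bound has slope at least $3$ in $d^*$, however large $\kappa$ is. The lower bound does not control $m$, and we show that $\hat d_H$ can vanish for arbitrarily distant states. It is also unclear how much of the error is forced by the assumptions.

Our contributions are: (1) a two-sided bound under the same assumptions that is exactly optimal at every distance, including the exact threshold for any long-range guarantee (Theorem 1); (2) two estimators that reduce the error further by routing through non-landmark states during construction, at no extra query cost (Theorem 2); (3) matching lower bounds for both, valid against adaptive randomized estimators (Theorem 3); and (4) a sharper analysis of $\hat d_H$ itself (Proposition 1).

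The table illustrates the results for $\varepsilon=0$, integer $\delta$ and $r$, and a dataset containing the states of a shortest path. Here $n_{\mathcal D}$ and $n_{\mathcal C}$ count dataset states and landmarks.

| Estimator | Evaluations | Requires | Slope | Optimality of the slope |
|---|---|---|---|---|
| Equation 1 | $O(n_{\mathcal D}n_{\mathcal C})$ | $\kappa\ge3$ | $3$ | |
| Padded, $\hat d_1$ | $O(n_{\mathcal D}n_{\mathcal C})$ | $\kappa>2$ | $\kappa/(\kappa-2)$ | under the original assumptions alone |
| Relay, $\hat d_2$ | $O(n_{\mathcal D}n_{\mathcal C})$ | $\kappa>1$ | $\kappa/(\kappa-1)$ | with $o(n_{\mathcal D}^2)$ evaluations |
| Dense, $\hat d_3$ | $O(n_{\mathcal D}^2)$ | $\kappa>1$ | $1$ | among all estimators |

## 2 Related Work

**Graph-based planning.** Eysenbach et al. (2019) and Opryshko et al. (2026) search graphs of observed states, weighted by learned distances, to choose subgoals. Steccanella et al. (2026) use such a graph to improve the distance estimate itself. We adopt their landmark rule and both of their assumptions.

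**Graph approximation of geodesics.** For exact distances on a $\delta$-dense sample of a manifold, Bernstein et al. (2000) show that the graph with connection radius $r\ge4\delta$ stretches distances by at most $1+4\delta/r$. Spacing waypoints at $r-2\delta$, as we do, comes from this line of work. Arias-Castro et al. (2021) prove a similar bound for Euclidean points observed through an unweighted neighbourhood graph. They also show that relative error of order $\delta/r$ is unavoidable in that model. Huang et al. (2024) add a constant to each noisy edge to prevent errors from accumulating, which is the idea behind our padding. Smooth geometry and independent noise permit denoising (Fefferman et al., 2025; Huang et al., 2026), but neither is assumed here.

**Landmarks and distance queries.** Landmark Isomap computes landmark distances through the full sample (de Silva and Tenenbaum, 2003), as our dense estimator does. Our relay estimator resembles the witness complex, in which other sample points certify connections between landmarks (de Silva and Carlsson, 2004). Hiding an edge among quadratically many pairs is a standard lower-bound device in graph reconstruction (see Reyzin and Srivastava, 2007; Mathieu and Zhou, 2013). In those problems one query reveals any given distance, and the difficulty is to learn them all.

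**Relation to our work.** The order $(\delta+\varepsilon)/r$ of the relative error is what the classical arguments suggest, and we do not claim it as new. We determine the exact worst case at every distance, for directed distances with adversarial local errors. We also determine exactly how the optimal distortion depends on the dataset, and show that improving on the relay estimator requires quadratically many evaluations even for a single query.

## 3 Problem Setting

Let $\Gamma$ be the support graph of the transitions of an MDP with state set $\mathcal S$. We take $\Gamma$ to be finite and strongly connected. The MAD $d^*(x,y)$ is the number of edges on a shortest directed path from $x$ to $y$. We are given a model $d_\theta:\mathcal S\times\mathcal S\to\mathbb R_{\ge0}$, which need not satisfy the triangle inequality, and a list of states $\mathcal D$. The parameters are $\delta\ge1$, $\kappa>1$ and $\varepsilon\in[0,\delta]$, and $r=\kappa\delta$.

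A state $c$ *covers* $x$ if $d_\theta(x,c)\le\delta$ and $d_\theta(c,x)\le\delta$. The landmark set $\mathcal C$ is obtained by scanning $\mathcal D$ and keeping each state that no earlier landmark covers.

An *estimator* receives the parameters, $\mathcal D$ and a query $(s,g)$. It may use randomness and may adaptively evaluate $d_\theta$ on pairs from $\mathcal D\cup\{s,g\}$. Evaluation counts include both construction and querying.

## 4 Padded Distance Decomposition

### 4.1 Constructing the Landmark Table

We replace each trusted prediction by the largest integer distance compatible with it:

$$w(x,y)=\begin{cases}\lfloor d_\theta(x,y)+\varepsilon\rfloor&\text{if }d_\theta(x,y)\le r,\\ \infty&\text{otherwise.}\end{cases}$$

We consider three directed graphs with these weights.

- The *padded* graph $G_1$ joins all pairs of landmarks.
- The *relay* graph $G_2$ joins all pairs of dataset states of which at least one is a landmark.
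- The *dense* graph $G_3$ joins all pairs of dataset states.

For landmarks $c,c'$, let $T_j(c,c')$ be their shortest-path distance in $G_j$. Only the landmarks and this table are stored.

### 4.2 Querying Distances

For $j\in\{1,2,3\}$, the estimate is

$$\hat d_j(s,g)=\min\Bigl\{w(s,g),\ \min_{c,c'\in\mathcal C}\bigl[w(s,c)+T_j(c,c')+w(c',g)\bigr]\Bigr\}. \tag{2}$$

We call $w(s,c)$ and $w(c',g)$ the *legs*. The graphs are nested, so $\hat d_3\le\hat d_2\le\hat d_1$.

### 4.3 Computational Cost

Every query takes $2|\mathcal C|+1$ evaluations. The table $T_1$ costs the same as the original one. Non-landmarks are never adjacent in $G_2$, so $T_2$ is obtained by running Floyd–Warshall on the landmarks with weights

$$\min\Bigl\{w(c,c'),\ \min_{x\in\mathcal D}\bigl[w(c,x)+w(x,c')\bigr]\Bigr\}.$$

This uses $O(|\mathcal D||\mathcal C|^2)$ arithmetic operations and $2|\mathcal D||\mathcal C|$ evaluations. Landmark selection already has an evaluation budget of that order. The table $T_3$ uses $|\mathcal D|^2$ evaluations.

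## 5 Theoretical Analysis

### 5.1 Assumptions

Both assumptions are those of Steccanella et al. (2026).

**Assumption 1 (Local accuracy).** Whenever $\min\{d_\theta(x,y),d^*(x,y)\}\le r$, we have $|d_\theta(x,y)-d^*(x,y)|\le\varepsilon$.

**Assumption 2 (Coverage).** There is a shortest path from $s$ to $g$, the *reference path*, each of whose states is covered by a landmark.

An *instance* is a tuple $(\Gamma,d_\theta,\mathcal D,s,g)$ satisfying both. Our bounds are expressed through three integers:

$$a=\lfloor r-\varepsilon\rfloor,\qquad h=\lfloor\delta+\varepsilon\rfloor,\qquad e=\lfloor2\varepsilon\rfloor .$$

Pairs at true distance at most $a$ always survive pruning, and padding overestimates them by at most $e$. A covered state is within true distance $h$ of its landmark.

An instance has *data radius* $\eta\in\{0,\dots,h\}$ if, for every state $p$ of the reference path, some $x\in\mathcal D$ satisfies $d^*(p,x)\le\eta$ and $d^*(x,p)\le\eta$. Every instance has data radius $h$. Data radius $0$ means that $\mathcal D$ contains the states of the path. Put

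$$L_1=a-2h,\qquad L_2=a-h-\eta,\qquad L_3=a-2\eta,\qquad \rho_j=\frac{a+e}{L_j},$$

with $\rho_j=\infty$ if $L_j\le0$.

**Proof idea.** A hop in $G_j$ can have true length $a$ and then costs at most $a+e$. Part of that length is spent reaching the reference path and leaving it, and $L_j$ is the progress that remains. For the lower bounds, we build a graph in which these detours are real. We then add a fast path on which they are unnecessary, and arrange that the evaluations available to the estimator do not reveal it. Full proofs are in Appendices A–C.

### 5.2 Exact Two-Sided Error Bound

Let $J(D)$ be the least integer $J\ge0$ with $D\le a+JL_1$, and define

$$U(D)=D+e+(2h+e)\,J(D),$$

with $U(D)=\infty$ if there is no such integer.

**Theorem 1 (Exact hierarchical bound).**

(i) *(Guarantee.)* On every instance,
$$d^*(s,g)\;\le\;\hat d_1(s,g)\;\le\;U\bigl(d^*(s,g)\bigr).$$

(ii) *(Optimality at every distance.)* For every integer $D\ge1$, there are two instances with the same dataset, the same query $s,g\in\mathcal D$, and the same values of $d_\theta$ on $\mathcal D\times\mathcal D$, such that $d^*(s,g)=D$ in the first and $d^*(s,g)=U(D)$ in the second. If $U(D)=\infty$, the second distance can be made arbitrarily large.

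Any output is therefore wrong by at least $(U(D)-D)/2$ for one of the two instances. An estimator that never underestimates must return at least $U(D)$ on the first.

**The edge threshold.** For integer $r,\delta,\varepsilon$, a long-range guarantee exists if and only if $\kappa>2+3\varepsilon/\delta$. The slope of $U$ is then

$$\rho_1=\frac{r+\varepsilon}{r-2\delta-3\varepsilon},$$

which tends to $1$ as $\kappa$ grows. In particular, the two assumptions alone support no long-range guarantee at $\kappa=2$, the value used in the maze experiments of Steccanella et al.

Part (i) immediately gives an ordering condition that does not refer to the returned routes.

**Corollary 1 (Order preservation).** If two queries satisfy the assumptions and $d^*(s',g')>U(d^*(s,g))$, then $\hat d_1(s',g')>\hat d_1(s,g)$.

### 5.3 Using the Whole Dataset

**Theorem 2 (Relay and dense bounds).** Suppose that an instance has data radius $\eta$, that $L_j\ge1$, and that $h+\eta\le a$. Then

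$$d^*(s,g)\;\le\;\hat d_j(s,g)\;\le\;\rho_j\,d^*(s,g)+4h+4\eta+3e .$$

The bound still holds if $c$ and $c'$ in Equation 2 are restricted to any sets containing a landmark that covers $s$ and a landmark that covers $g$, respectively.

The condition $h+\eta\le a$ is automatic for $j=1,2$. For $j=3$ it can be dropped by letting $c,c'$ range over $\mathcal D$ and using their distance in $G_3$.

For example, if $\eta=0$, $\varepsilon<1/2$ and $h\le a$, then $\hat d_3$ errs by at most $4h$ at every horizon.

To state optimality, we allow rescaling and additive error. An estimator has *distortion* $\rho<\infty$ at data radius $\eta$ if there are constants $\alpha>0$ and $\beta\ge0$ such that, on every instance with that data radius, its output $\hat d$ satisfies

$$\alpha\,d^*(s,g)-\beta\;\le\;\hat d\;\le\;\alpha\rho\,d^*(s,g)+\beta \tag{3}$$

with probability at least $2/3$. The constants may depend on the parameters but not on the instance.

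**Theorem 3 (Optimal distortion).** Fix $\delta,\kappa,\varepsilon$ and $\eta$.

(i) *(Unlimited evaluations.)* No estimator has distortion below $\rho_3$.

(ii) *(Subquadratic evaluations.)* Every estimator with distortion below $\rho_2$ makes $\Omega(|\mathcal D|^2)$ evaluations in the worst case. This holds on a family of instances in which $|\mathcal D|\to\infty$ while $|\mathcal C|$ is fixed. If $\eta=0$, these instances have $\mathcal D=\mathcal S$.

On that family the relay estimator uses $O(|\mathcal D|)$ evaluations. When $\eta<h$, the cost thus jumps from linear to quadratic exactly at $\rho_2$. The implied constant depends on the parameters and on $\alpha,\beta,\rho$.

The same distortions can essentially be reached without knowing $\varepsilon$.

**Corollary 2 (Unknown local error).** Replace each finite weight by $d_\theta(x,y)+\delta$. Under the conditions of Theorem 2, the resulting estimator has distortion $(r+\varepsilon)/L_j$. This equals $\rho_j$ when $r$ and $\varepsilon$ are integers.

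### 5.4 The Original Estimator

The estimator $\hat d_H$ in Equation 1 returns $d_\theta(s,g)$ if the landmark selected as nearest from $s$ is also the one selected as nearest to $g$. Otherwise it returns the least total $d_\theta$-length of a route through one or more landmarks in which every term is at most $r$.

**Proposition 1 (Bounds without padding).** Let $L_1\ge1$ and $D=d^*(s,g)\ge1$.

(i) On every instance, $\hat d_H(s,g)\le D+\varepsilon+(2h+\varepsilon)\max\{J(D),1\}$.

(ii) If $d_\theta$ satisfies the triangle inequality, then $\hat d_H(s,g)\ge\frac{r}{r+2\varepsilon}(D-\varepsilon)$.

(iii) If $\varepsilon\ge1$, there are instances with $\hat d_H(s,g)=0$ and $D$ arbitrarily large.

For integer $\delta$, the hypothesis $\kappa\ge3+3\varepsilon/\delta$ gives $L_1\ge\delta$, and hence $\max\{J(D),1\}\le\lceil D/\delta\rceil$. Part (i) then strictly improves the upper bound in Equation 1. Part (iii) shows why we pad, although padding raises the overhead per hop from $2h+\varepsilon$ to as much as $2h+2\varepsilon$.

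**Beyond MAD.** The proofs of Theorems 1(i) and 2 apply to any quasimetric whose reference path can be cut at arbitrary lengths. One deletes the floors in $w,a,h,e$ and replaces $L_j\ge1$ by $L_j>0$.

## 6 Conclusion

We determined the exact worst-case error of long-range MAD estimation under local accuracy and coverage. We also found the best distortion available from a finer dataset, with and without a quadratic number of model evaluations.

The results are worst-case statements, and we have not tested the estimators empirically. For $\varepsilon=0$ our hard models equal $\min\{d^*,a+1\}$ and are quasimetrics. For $\varepsilon>0$ they may violate the triangle inequality, as the assumptions permit. The exact constants for noisy quasimetric models remain open.

# Appendix

## A Proofs of the Upper Bounds

In this appendix, $D=d^*(s,g)$. Pieces of a path may have length zero.

**Lemma 1 (Padded weights).** For every pair of states:

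(a) $d^*\le w$;

(b) if $d^*\le a$, then $d_\theta\le d^*+\varepsilon\le r$ and $w\le d^*+e$;

(c) if $d_\theta\le\delta$, then $d^*\le w\le h$.

*Proof.* If $w$ is finite, Assumption 1 gives $d^*\le d_\theta+\varepsilon$, and (a) follows because $d^*$ is an integer. If $d^*\le a$, Assumption 1 gives $d_\theta\le d^*+\varepsilon\le r$, so $w\le\lfloor d^*+2\varepsilon\rfloor=d^*+e$. Part (c) follows from (a) and the definition of $w$. $\square$

**Lemma 2 (A route with few landmarks).** Let $L_1\ge1$, and let $q\ge1$ be an integer with $D\le a+qL_1$. There is a route $s\to c_1\to\dots\to c_q\to g$ through landmarks whose hops have $d^*$-length at most $a$ each and at most $D+2hq$ in total.

*Proof.* Cut the reference path into $q+1$ pieces, the first and last of length at most $a-h$ and the others of length at most $L_1$. This is possible because these integer capacities sum to $a+qL_1$. Replace each of the $q$ cut points by a landmark covering it. By Lemma 1(c) and the triangle inequality, the first and last hops grow by at most $h$, and the others by at most $2h$. $\square$

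**Proof of Theorem 1(i).** Each candidate in Equation 2 is a sum of weights along a chain from $s$ to $g$. Lemma 1(a) and the triangle inequality give $\hat d_j\ge D$ for all $j$.

For the upper bound, assume $U(D)<\infty$. If $J(D)=0$, then $w(s,g)\le D+e$ by Lemma 1(b). Otherwise $D>a$, which forces $L_1\ge1$. Apply Lemma 2 with $q=J(D)$. By Lemma 1(b), the route has weight at most $D+2hq+(q+1)e=U(D)$. $\square$

**Proof of Theorem 2.** The lower bound was just proved. If $D=0$, then $w(s,g)\le e$, so assume $D\ge1$. Let $c_s,c_g$ be any landmarks covering $s,g$. Each of the corresponding legs costs at most $h$.

Put $n=\lceil D/L_j\rceil$ for $j\in\{1,3\}$, and $n=2\lceil D/(2L_2)\rceil$ for $j=2$. Cut the reference path at $s=p_0,\dots,p_n=g$ into pieces of length at most $L_j$. Choose states $y_i$ as follows.

- If $j=1$, or if $j=2$ and $i$ is even, let $y_i$ be a landmark covering $p_i$, with $y_0=c_s$ and $y_n=c_g$.
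- Otherwise, let $y_i\in\mathcal D$ be within $\eta$ of $p_i$ in both directions.

In every case,

$$d^*(y_{i-1},y_i)\le d^*(p_{i-1},p_i)+(a-L_j)\le a .$$

By Lemma 1(b), $y_0,\dots,y_n$ gives a walk in $G_j$ of weight at most $D+n(a+e-L_j)$. Note that $D+(D/L_j)(a+e-L_j)=\rho_jD$.

For $j=1$, we have $n\le D/L_1+1$. With the legs, the total is at most $\rho_1D+(2h+e)+2h$.

For $j=2$, we have $n\le D/L_2+2$. The total is at most $\rho_2D+2(h+\eta+e)+2h$.

For $j=3$, we also use the edges $c_s\to y_0$ and $y_n\to c_g$. Each has true length at most $h+\eta\le a$. The total is at most $\rho_3D+(2\eta+e)+2(h+\eta+e)+2h$.

All three totals satisfy the claim. If legs may end in $\mathcal D$, use the legs $s\to y_0$ and $y_n\to g$ for $j=3$. Each costs at most $\eta+e$, and $h+\eta\le a$ is not needed. $\square$

**Proof of Corollary 2.** Since $\varepsilon\le\delta$, the ratio $(t+\varepsilon)/(t+\delta)$ is nondecreasing in $t\ge0$. A pair with $d_\theta=t\le r$ therefore satisfies

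$$d^*\le t+\varepsilon\le\frac{r+\varepsilon}{r+\delta}(t+\delta).$$

Hence the estimate is at least $\alpha D$, where $\alpha=(r+\delta)/(r+\varepsilon)$. Each route in the preceding proof has at most $D/L_j+5$ terms, and each term now costs at most $r+\delta$. The estimate is thus at most $\alpha\frac{r+\varepsilon}{L_j}D+5(r+\delta)$. $\square$

**Proof of Proposition 1.** Suppose first that the two nearest landmarks coincide. Coverage and Lemma 1(c) give $D\le2h\le a$. Then $|\hat d_H-D|\le\varepsilon$, which implies (i) and (ii). For those two parts we may now assume that the landmarks differ.

(i) Apply Lemma 2 with $q=\max\{J(D),1\}$. By Lemma 1(b), the route is feasible and has $d_\theta$-length at most $D+2hq+(q+1)\varepsilon$.

(ii) Start with the returned route. Delete an intermediate state whenever its two adjacent terms sum to at most $r$. By the triangle inequality, the total does not increase and all terms remain at most $r$. The process ends with $q$ terms of total $\Sigma\le\hat d_H$, in which any two consecutive terms sum to more than $r$. Thus $\lfloor q/2\rfloor r\le\Sigma$, so $q\le2\Sigma/r+1$. Assumption 1 gives

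$$D\le\Sigma+q\varepsilon\le(1+2\varepsilon/r)\,\hat d_H+\varepsilon .$$

(iii) Take a directed cycle with $N>2h+1$ states, $\mathcal D=\mathcal S$, and $d_\theta=\max\{d^*-\varepsilon,0\}$. Any two distinct states are more than $h$ apart in one direction, so every state is a landmark. Every cycle edge has model length $0$. For a query with $D=N-1>2h$, the nearest landmarks differ by the first paragraph, and $\hat d_H=0$. $\square$

## B Indistinguishable Instances

A *two-way path* has its edges in both directions. We allow parallel edges, which do not affect distances. In the instances of Appendices B and C, every state is covered and lies within the stated data radius of $\mathcal D$. The assumptions therefore hold for all queries simultaneously.

Both constructions use the saturating function

$$f(v)=\min\bigl\{\max\{v-\varepsilon,0\},\ a+1+\varepsilon\bigr\}.$$

Since $a+1+\varepsilon>r>\delta$, every integer $v\ge0$ satisfies

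$$f(v)\le\delta\iff v\le h. \tag{4}$$

**Lemma 3 (One prediction for two distances).** Let $0\le u\le v$ be integers such that $u\le a$ implies $v\le u+e$. Then the prediction $f(v)$ satisfies Assumption 1 at a pair of true distance $u$. In particular, this holds for $u=v$.

*Proof.* If $u\le a$, then $f(v)\le\max\{u+e-\varepsilon,0\}\le u+\varepsilon$. If $u\ge a+1$, then $f(v)\le a+1+\varepsilon\le u+\varepsilon$.

For the other direction, either $f(v)\ge v-\varepsilon\ge u-\varepsilon$, or $f(v)=a+1+\varepsilon>r$. In the latter case the assumption applies only if $u\le r$, and then $f(v)>u$. $\square$

For $H\in\{0,\dots,h\}$, define $J_H$ and $U_H$ as $J$ and $U$ with $h$ replaced by $H$, including in $L_1$.

**Lemma 4 (A hidden fast path).** For all integers $D,B\ge1$, there are two instances of data radius $H$ that share $\mathcal D$, the query $s,g\in\mathcal D$, and the values of $d_\theta$ on $\mathcal D\times\mathcal D$. The query distance is $D$ in one and at least $\min\{U_H(D),B\}$ in the other.

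*Proof.* **Graphs.** Choose $N>\max\{D,2h\}$. The *core* is a directed cycle $z_0\to\dots\to z_{N-1}\to z_0$, together with a two-way path of length $H$ from each $z_i$ to a *hub* $c_i$. If $H=0$, then $c_i=z_i$. Put $s=z_0$, $g=z_D$ and $V=\{c_0,\dots,c_{N-1},s,g\}$.

For distinct $x,y\in V$, let $\Delta(x,y)\in\{0,\dots,N-1\}$ be the forward difference of their indices. Their core distance $d_{\rm core}(x,y)$ is $\Delta(x,y)$ plus $H$ for each endpoint that is a hub. Add a directed path from $x$ to $y$ with new interior states, called a *bypass*. Its length is $d_{\rm core}(x,y)+e$ if $d_{\rm core}(x,y)\le a$, and $d_{\rm core}(x,y)+B$ otherwise.

The *fast* graph consists of the core and all bypasses. The *slow* graph is obtained by deleting the cycle edges. Both are strongly connected, and their distances satisfy $d_F\le d_S$. Bypasses do not shorten core distances, so $d_F(s,g)=D$.

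**Dataset and model.** Let $\mathcal D$ list the hubs first, then the rest of $V$, then the interior states of the bypasses. We claim that

$$x,y\in\mathcal D,\quad d_F(x,y)\le a\quad\Longrightarrow\quad d_S(x,y)\le d_F(x,y)+e. \tag{5}$$

Take a shortest fast path from $x$ to $y$. If it has no cycle edge, the claim is immediate. Otherwise let $x',y'$ be its first and last states in $V$. A bypass can be entered and left only through $V$. Hence these states exist and are distinct, and the parts before $x'$ and after $y'$ lie in bypasses. The part between them has length $d_{\rm core}(x',y')\le a$. Replacing it by its bypass proves Equation 5.

The slow instance uses $d_\theta=f(d_S)$ everywhere. The fast instance uses $f(d_S)$ on $\mathcal D\times\mathcal D$ and $f(d_F)$ elsewhere. Both satisfy Assumption 1 by Lemma 3.

**Coverage.** Distinct hubs satisfy $d_S(c,c')+d_S(c',c)\ge N>2h$. By Equation 4 neither covers the other, so all hubs become landmarks. The greedy rule covers every dataset state. Every other state is within $H$ of a hub in both directions, and so is covered by it. Both instances satisfy Assumption 2 with data radius $H$.

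**The slow distance.** Split a shortest slow path from $s$ to $g$ at its visits to $V$. Each piece is a bypass or an attached two-way path, and the latter has $\Delta=0$. The values of $\Delta$ are nonnegative and sum to $D$ modulo $N$, so their sum is at least $D$.

If some bypass on the path has $d_{\rm core}>a$, the length is at least $B$. Otherwise, let $q+1$ be the number of pieces with $\Delta>0$. The path is simple, so at least $2q$ of their $2q+2$ endpoints are hubs. Their core distances therefore have a sum $\Sigma$ with

$$D+2qH\le\Sigma\le(q+1)a .$$

Thus $D\le a+q(a-2H)$, so $J_H(D)$ exists and is at most $q$. The path has length at least

$$\Sigma+(q+1)e\ge D+e+(2H+e)q\ge U_H(D).\qquad\square$$

**Proof of Theorem 1(ii).** Apply Lemma 4 with $H=h$. If $U(D)=\infty$, let $B$ grow. Otherwise take $B=U(D)$. The estimate $\hat d_1$ is the same on both instances. Applying part (i) to each gives

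$$U(D)\le d_S(s,g)\le\hat d_1(s,g)\le U(D).\qquad\square$$

**Proof of Theorem 3(i).** Suppose that Equation 3 holds with $\rho<\rho_3$, and apply Lemma 4 with $H=\eta$.

If $L_3\ge1$, then $U_\eta(D)/D\to1+(2\eta+e)/L_3=\rho_3$. Take $D$ large and $B=U_\eta(D)$. If $L_3\le0$, take $D=a+1$ and $B$ large.

In either case, Equation 3 prescribes disjoint intervals for the two instances. The output has the same distribution on both, so it cannot lie in each interval with probability $2/3$. $\square$

## C The Quadratic Lower Bound

We prove Theorem 3(ii). If $\eta=h$, then $\rho_2=\rho_3$ and no such estimator exists. Assume $\eta<h$ and write $L=L_2$. We first treat $L\ge1$, and give the changes for $L\le0$ afterwards.

**The base graph.** Fix integers $K\ge2$ and $W\ge1$, and put $R=L+e$, $P=KR$ and $N=P+1$. The graph $\Gamma_0$ has hubs $c_i$ for $i\in\mathbb Z_N$. For each $i$ and each $k\in\{1,\dots,W\}$, it has a *gadget* $X_{i,k}$ of new, non-hub states, built from:

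- a two-way path of length $h-\eta$ from $c_i$ to a *junction*;
- three two-way paths of length $\eta$ from the junction, ending at $u_0$, at $v_0$ and at a *port* $z_{i,k}$ (all three equal the junction if $\eta=0$);
- two one-way *rails*, $u_{-R}\to\dots\to u_0$ and $v_0\to\dots\to v_R$;
- for $1\le t\le R$, two-way paths of length $h$ from $u_{-t}$ to $c_{i-t}$ and from $v_t$ to $c_{i+t}$.

This graph is strongly connected. Its two-way edges form a forest with one tree rooted at each hub. The *position* of a state is the index of its root, and its *depth* is its tree distance to that root. Ports and rail states have depth $h$, and each rail edge advances the position by one.

The dataset lists the hubs first, followed by all other states of depth at most $h-\eta$. Every state is within $\eta$ of a dataset state in both directions, and

$$NW\le|\mathcal D|\le2(R+1)hNW. \tag{6}$$

The query is $(c_0,c_P)$.

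**The planted graphs.** A map $\sigma:\mathbb Z_N\to\{1,\dots,W\}$ selects one gadget for each index. From the sequence $0,1,\dots,P$, delete the numbers congruent to $1,\dots,e$ modulo $R$. For consecutive remaining numbers $i<i'$, add an *express edge* $z_{i,\sigma(i)}\to z_{i',\sigma(i')}$. Call the result $\Gamma_\sigma$.

There are $KL$ express edges. Those starting at multiples of $R$ are *jumps*, and advance the position by $e+1$. The others advance it by one. Write $d_0$ and $d_\sigma$ for the distances in the two graphs.

**Lemma 5 (Distance gap).** We have $d_\sigma(c_0,c_P)\le KL+2h$ and $d_0(c_0,c_P)\ge K(a+e)$.

*Proof.* For the first bound, descend to the selected port, follow the express edges, and ascend to $c_P$.

For the second, split a shortest path in $\Gamma_0$ at its hubs. Each piece passes through one gadget, uses $\Delta$ rail edges with $1\le\Delta\le2R$, and uses at least $2h$ tree edges. If $\Delta>R$, it uses both rails, and so needs $2\eta$ further tree edges to pass from $u_0$ to $v_0$. In both cases its length is at least

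$$\Delta+(h+\eta)\frac{\Delta}{R}=\Delta\,\frac{a+e}{R}.$$

The total advance is congruent to $P$ modulo $N$, so it is at least $P=KR$. Summing over the pieces proves the bound. $\square$

Call a pair $(x,y)$ *exposing* for $\sigma$ if $x\in X_{i,\sigma(i)}$ and $y\in X_{i',\sigma(i')}$ for some $i\ne i'$.

**Lemma 6 (Other pairs reveal nothing).** If $(x,y)\in\mathcal D\times\mathcal D$ is not exposing and $d_\sigma(x,y)\le a$, then $d_0(x,y)\le d_\sigma(x,y)+e$.

*Proof.* Let $\pi$ be a shortest path from $x$ to $y$ in $\Gamma_\sigma$. We may assume that it uses an express edge. A path that avoids hubs changes gadgets only along express edges, and these strictly increase the index in $\{0,\dots,P\}$. If $\pi$ avoided hubs, the pair would therefore be exposing. Hence $\pi$ contains a hub $c$.

Express edges lie at depth $h$, the hub has depth $0$, and both endpoints have depth at most $h-\eta$. So $\pi$ has at least $h+\eta$ tree edges and at most $L$ one-way edges.

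It follows that $\pi$ has at most one jump. Indeed, the position advances by at least $R$ between the starts of two consecutive jumps. At least $R-(e+1)=L-1$ one-way edges would lie between them, making at least $L+1$ in total.

Suppose that an express edge occurs before $c$, and let the first one leave the port of $X_{i,k}$. Since $x\in\mathcal D$, the path reaches this port through its junction. From that junction to $c$, it uses at least $\eta+h$ tree edges and some number $q\in\{1,\dots,L\}$ of one-way edges. The advance $\Delta$ of this portion is $q+e$ if it contains the jump, and $q$ otherwise. Thus $1\le\Delta\le R$ and $c=c_{i+\Delta}$. Replace the portion by the route from the junction through $v_0$ and $v_\Delta$ to $c$. This route lies in $\Gamma_0$ and has length $\eta+\Delta+h$.

Suppose that an express edge occurs after $c$, and let the last one enter the port of $X_{i,k}$. Since $y\in\mathcal D$, the path then ascends to the junction. The portion from $c$ to that junction has at least $h+\eta$ tree edges, and its advance $\Delta$ is bounded in the same way. Now $c=c_{i-\Delta}$. Replace the portion by the route from $c$ through $u_{-\Delta}$ and $u_0$ to the junction, of length $h+\Delta+\eta$.

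The result is a walk in $\Gamma_0$. Only a replaced portion containing the jump can become longer, and it grows by at most $e$. $\square$

**The case $L\le0$.** Build $\Gamma_0$ with $R=1$, so that $P=K$. Let $\Gamma_\sigma$ have the single express edge $z_{0,\sigma(0)}\to z_{P,\sigma(P)}$. In place of Lemma 5, we have $d_\sigma(c_0,c_P)\le2h+1$ and $d_0(c_0,c_P)\ge K$. Lemma 6 still holds, because a path between dataset states containing both a hub and the express edge has length at least $h+\eta+1>a$.

**Proof of Theorem 3(ii).** On $\Gamma_0$, use the model $f(d_0)$. On $\Gamma_\sigma$, use $f(d_0)$ for non-exposing dataset pairs and $f(d_\sigma)$ for all other pairs. Since $d_\sigma\le d_0$, Lemmas 3 and 6 give Assumption 1.

Pairs of hubs are never exposing, and distinct hubs have $d_0>h$. By Equation 4, all hubs become landmarks, and every other state is covered by its root. Thus $\mathcal C$ is exactly the set of $N$ hubs, and Assumption 2 holds with data radius $\eta$. If $\eta=0$, then $\mathcal D=\mathcal S$.

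Let an estimator satisfy Equation 3 with $\rho<\rho_2$. By Lemma 5, or its replacement when $L\le0$, we can fix $K$ and a threshold $\tau$, both independent of $W$ and $\sigma$, such that

$$\alpha\rho\,d_\sigma(c_0,c_P)+\beta\;<\;\tau\;<\;\alpha\,d_0(c_0,c_P)-\beta .$$

The output is below $\tau$ with probability at least $2/3$ on every $\Gamma_\sigma$, and with probability at most $1/3$ on $\Gamma_0$.

Suppose that the estimator makes at most $Q$ evaluations on $\Gamma_0$. Fix its random bits and choose $\sigma$ uniformly. Each pair evaluated in the run on $\Gamma_0$ is exposing with probability at most $W^{-2}$. If none is exposing, the run on $\Gamma_\sigma$ receives the same answers and returns the same output. Averaging over the random bits gives $Q/W^2\ge1/3$. By Equation 6,

$$Q\;\ge\;\frac{|\mathcal D|^2}{12\,(R+1)^2h^2N^2}.$$

The denominator and $|\mathcal C|=N$ stay fixed as $W\to\infty$. $\square$
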